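# Self-Trapping Route to Coherent Perfect Absorption on Demand in Weakly Coupled Chaotic Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many tunable point absorbers a chaotic cavity needs in order to become a coherent perfect absorber at an energy fixed in advance, when only the losses can be adjusted. We answer this within Random Matrix Theory, for the band center, a fixed number of channels and channel coupling $\kappa\to0$. With $d\ge2$ absorbers the probability of success is asymptotic to $1-\exp(-d\,2^d\theta)$. Here $\theta$ is an explicit multiple of $\kappa^{3/2}$ with time-reversal invariance, and of $\kappa^2\ln(1/\kappa)$ without it. The required number of absorbers is thus logarithmic in $1/\kappa$. Overdamping is essential: with bounded loss strengths, at least of order $1/\kappa$ absorbers are needed.

*Introduction –* A coherent perfect absorber (CPA) is a lossy cavity from which a suitably shaped monochromatic wave does not return [1]. The effect needs no symmetry and has been observed in disordered media [2]. In applications such as power transfer, filtering and sensing, the frequency is often fixed beforehand, and the cavity has to be adapted to it.

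The Random Matrix Theory (RMT) of CPAs was initiated by Li, Suwunnarat, Fleischmann, Schanz and Kottos [3]. With one loss parameter CPAs occur at isolated energies, and these authors found the weak-coupling distribution of the required loss. They also observed that zeros of the scattering matrix come back to the real axis at very strong loss, an effect that they called self-trapping. The density of complex zeros was then obtained non-perturbatively, and found to be symmetric under inversion of the loss strength [4]; see [5] for a review. CPAs at prescribed frequencies have been produced with programmable metasurfaces [6]. Recent work stresses that two parameters are nominally enough for this, but need not be enough in practice [7], for example at poor antenna coupling [8]. We know of no calculation of the probability of success.

In this paper we calculate that probability when the tunable parameters are the losses themselves. We work at the band center, with a fixed number of weakly coupled channels. Self-trapping turns each absorber into a switch, since it dissipates nothing at zero loss and nothing at infinite loss. A cavity with $d$ absorbers therefore contains $2^d$ lossless cavities. Narrow windows of attainable CPA energies are attached to their levels. We compute the size of these windows and prove that the chance of missing all of them obeys the Poisson law.

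*RMT modeling and tunable absorbers –* We use the network model of [3]. The closed lossless cavity is an $N\times N$ matrix $H_0$ with band $[-2,2]$, drawn from the GOE ($\beta=1$, $\mathbb F=\mathbb R$) or the GUE ($\beta=2$, $\mathbb F=\mathbb C$). Tight-binding leads with hopping $-1$ are attached with amplitude $w$ to $M$ sites. Another $d$ sites carry independently tunable losses $0\le\gamma_\mu<\infty$. We call these $n=M+d$ sites *ports*.

At $E=0$ a purely incoming wave acts on its lead site as a gain $\kappa=w^2$, so we put $\gamma_m=-\kappa$ on the leads. After the other sites are eliminated, a CPA is a solution of

$$
(L\psi)_\nu=-i\gamma_\nu\psi_\nu,\qquad L=-\big[(H_0^{-1})_{\rm ports}\big]^{-1},\tag{1}
$$

whose lead part $\psi_{\rm leads}$ is not zero. Since $L$ is Hermitian, flux is balanced: $\sum_\nu\gamma_\nu|\psi_\nu|^2=0$.

We take the following standard facts from [9]. As $N\to\infty$, the law of $L$ tends to the Lorentzian ensemble

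$$
p(L)\propto\det(1+L^2)^{-\beta(n-1)/2-1}.\tag{2}
$$

Equivalently, $U=(1+iL)(1-iL)^{-1}$ belongs to the circular ensemble, COE or CUE. Inverses and principal submatrices of Lorentzian matrices are Lorentzian. In particular, Eq. (2) is exact for every $N\ge n$ if $H_0$ itself is Lorentzian.

Our object is the probability $P(d,\kappa)$, under Eq. (2), that some choice of losses produces a CPA. This event is semialgebraic in $L$, so its boundary has measure zero. Hence $P$ is also the $N\to\infty$ limit of the GOE or GUE probability.

*Switch configurations and CPA conditions –* Single out one lead, labeled $0$. Choose a set $F\not\ni0$ of *free* ports and call the other ports $\nu\ne0$ *clamped*. With $\phi=L\psi$, put $(\xi_\nu,\eta_\nu)=(\phi_\nu,-\psi_\nu)$ on $F$ and $(\xi_\nu,\eta_\nu)=(\psi_\nu,\phi_\nu)$ elsewhere. Then $\eta=X^F\xi$, with a Hermitian matrix

$$
X^F=\begin{pmatrix}y&u^\dagger\\ u&G\end{pmatrix},\qquad y=X^F_{00}.
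$$

This is the principal pivot of $L$ on $F$. Its $F$ block is $-L_{FF}^{-1}$, and the complementary block is the Schur complement of $L_{FF}$. Pivoting $X^F$ on a set $J$ gives $X^{F\triangle J}$, up to signs of the ports in $J$. Moreover $|\det X^F_{JJ}|=|\det L_{F\triangle J,F\triangle J}/\det L_{FF}|$.

Let $\epsilon$ be diagonal, with $\epsilon_\nu=\gamma_\nu$ on free ports and $\epsilon_\nu=1/\gamma_\nu$ on clamped ports. From now on $\xi$ and $\eta$ omit port $0$. For $\psi_0=1$, Eq. (1) reads $\xi=i\epsilon\eta$ and $y+u^\dagger\xi=i\kappa$. Separating real and imaginary parts gives the exact conditions

$$
u=(1-iG\epsilon)\eta,\qquad y=(\epsilon\eta)^\dagger G\,(\epsilon\eta),\qquad \sum_{\nu\ne0}\epsilon_\nu|\eta_\nu|^2=\kappa .\tag{3}
$$

Thus $y$ is the detuning of the lossless configuration $F$, and $u$ contains its mode amplitudes. We need three properties.

**(A)** *Every $X^F$ is Lorentzian.* Indeed $U$ maps $\psi-i\phi$ to $\psi+i\phi$. The pivot therefore multiplies the rows and columns $F$ of $U$ by $-i$, which preserves the circular ensemble.

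**(B)** *The density varies slowly.* Differentiating Eq. (2) gives $|\delta\ln p|\le n\|\delta X\|_1$, in the trace norm. Consequently any fixed number of real coordinates has conditional density at most $n^C$, given all the others.

**(C)** *Conditioning on $y=0$ is explicit.* We mark it by a subscript $0$. Keep port $0$ and $p$ other ports. Since $|\det(X-i)|=|\det(G-i-iuu^\dagger)|$ at $y=0$, we substitute $G=(1+uu^\dagger)^{1/2}\hat G(1+uu^\dagger)^{1/2}$. Then $u$ and $\hat G$ are independent, with densities

$$
\frac{\Gamma\big(\frac{\beta(p+1)}2+1\big)}{\pi^{\beta p/2}\,\Gamma\big(\frac\beta2+1\big)}(1+|u|^2)^{-\frac{\beta(p+1)}2-1},\qquad {\rm const}\cdot\det(1+\hat G^2)^{-\frac{\beta p}2-1}.\tag{4}
$$

By rotation invariance of $\hat G$, the law of a principal block of $G$, given $u$, depends only on the same block of $u$. In particular $g=G_{\mu\mu}/(1+|u_\mu|^2)$ is independent of $u$, with density proportional to $(1+g^2)^{-\beta/2-1}$.

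*Evaluation of CPA windows –* By flux balance, an absorber can shift a level appreciably only if it sits near a node of the mode. To make this quantitative, let $v_\nu=|u_\nu|$ on absorbers and $v_\nu=(1+|u_\nu|^2)^{1/2}$ on leads. For an absorber $\mu$ define

$$
D=\frac{|u_\mu|^2}{|G_{\mu\mu}|},\qquad x=\epsilon_\mu|G_{\mu\mu}|,\qquad Z_\mu=\max_{(\nu,\nu')\ne(\mu,\mu)}\frac{|G_{\nu\nu'}|}{v_\nu v_{\nu'}} .
$$

**Lemma 1.** *Suppose $\sum|\epsilon_\nu|v_\nu^2=O(\kappa)$, $x\le1$ and $\kappa Z_\mu\to0$. Then $\eta=(1-iG\epsilon)^{-1}u$ exists and, up to errors $O(\kappa^2Z_\mu)$,*

$$
(\epsilon\eta)^\dagger G(\epsilon\eta)={\rm sgn}(G_{\mu\mu})\frac{Dx^2}{1+x^2},\qquad \epsilon_\mu|\eta_\mu|^2=\frac{Dx}{1+x^2}.\tag{5}
$$

*With the same error, $\eta$ may be replaced by $u$ in any sum of terms $\epsilon_\nu|\eta_\nu|^2$ with $\nu\ne\mu$.*

*Proof.* Put $\tilde u=|\epsilon|^{1/2}u$, $\tilde\eta=|\epsilon|^{1/2}\eta$, $\tilde G=|\epsilon|^{1/2}G|\epsilon|^{1/2}$ and $s={\rm sgn}\,\epsilon$. Then $\tilde u=(1-i\tilde Gs)\tilde\eta$, and the Hilbert–Schmidt norm gives

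$$
\|\tilde G-\tilde G_{\mu\mu}e_\mu e_\mu^\dagger\|\le Z_\mu\sum|\epsilon_\nu|v_\nu^2 .\tag{6}
$$

A Neumann series yields $\tilde\eta=(1-i\tilde G_{\mu\mu}e_\mu e_\mu^\dagger)^{-1}\tilde u+O(\kappa^{3/2}Z_\mu)$. Now use $|\tilde G_{\mu\mu}|=x$, $|\tilde u_\mu|^2=Dx$ and $|\tilde u|^2=O(\kappa)$. ∎

As $x$ varies, the two expressions in Eq. (5) trace an arc of a circle of diameter $D$. When all other leads are free, the available flux is $h=\kappa(1+|u_{\rm L}|^2)$, where $u_{\rm L}\in\mathbb F^{M-1}$ is the lead part of $u$. Absorber $\mu$ can take at most $h$, and a second absorber can take the remainder. This defines the *window*

$$
0\le y\,{\rm sgn}\,G_{\mu\mu}\le\omega(D,h),\qquad \omega(D,h)=\tfrac12\Big(D-\sqrt{(D^2-4h^2)_+}\Big).\tag{7}
$$

We evaluate its probability with a cutoff on $|u_{\rm L}|$, removed after $\kappa\to0$. The density of $y$ at zero is $1/\pi$, so by (B) the probability is asymptotic to $\langle\omega\rangle_0/\pi$. Since $\omega\le\min(h,2h^2/D)$, values of $u_\mu$ bounded away from zero contribute only $O(\kappa^2)$. We may therefore take $D=|u_\mu|^2/|g|$ and set $u_\mu=0$ in the density (4), with $p=M$.

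For $\beta=1$, Euler's beta integral gives

$$
\int_{\mathbb R}\omega(z^2,h)\,dz=\frac{\sqrt{2\pi}\,\Gamma(1/4)}{3\,\Gamma(3/4)}h^{3/2},\qquad\langle|g|^{1/2}\rangle=\frac{\Gamma(3/4)^2}{\sqrt\pi},
$$

with product $\frac{2\pi}3h^{3/2}$. For $\beta=2$ we have $\int_{|z|<1}\omega(|z|^2,h)\,d^2z\sim\pi h^2\ln(1/h)$ and $\langle|g|\rangle=2/\pi$. The remaining integral is

$$
\int(1+|u_{\rm L}|^2)^{-\beta M/2}\,du_{\rm L}=\pi^{\beta(M-1)/2}\,\frac{\Gamma(\beta/2)}{\Gamma(\beta M/2)}.
$$

Collecting the factors, we find the probability of one window:

$$
\theta=\begin{cases}\dfrac{4}{3\sqrt\pi}\,\dfrac{\Gamma\big(\frac{M+3}2\big)}{\Gamma\big(\frac M2\big)}\,\kappa^{3/2},&\beta=1,\\[3mm] \dfrac{2M(M+1)}{\pi^2}\,\kappa^2\ln\dfrac1\kappa,&\beta=2.\end{cases}\tag{8}
$$

There are $2^d$ configurations and $d$ choices of $\mu$. Our main result, proved in the Supplemental Materials, is that these windows account for the CPA probability as if they were independent.

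**Theorem 1.** *Fix $M\ge1$ and $\beta\in\{1,2\}$. For the band-center problem (1), (2), as $\kappa\to0$ and uniformly in $d\ge2$,*

$$
P(d,\kappa)=(1+o(1))\big(1-e^{-\lambda}\big),\qquad\lambda=d\,2^d\,\theta .\tag{9}
$$

*The same holds if the losses are restricted to $\gamma_\mu\le\kappa^{-a}$, for any fixed $a>1$.*

The probability therefore rises from near zero to near one within a bounded number of absorbers around

$$
d_c=\Big(1+\frac\beta2\Big)\log_2\frac1\kappa-\beta\log_2\ln\frac1\kappa .\tag{10}
$$

The number of channels shifts this threshold only by a constant. Time-reversal invariance lowers it by a quarter to leading order, because nodes are more frequent in real modes. For $\beta=1$, $M=3$ and $\kappa=10^{-4}$, the asymptotic formula gives $0.08$, $0.57$ and $0.98$ at $d=12$, $15$ and $17$.

*CPAs with bounded losses –* We now show that the logarithmic law requires overdamped absorbers.

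**Theorem 2.** *In the same model, if all losses are restricted to $\gamma_\mu\le\gamma_*$, the probability of a CPA is at most $C_M\sqrt{d\,\kappa\,(\kappa+\gamma_*)}$.*

*Proof.* Normalize the largest lead amplitude to $\psi_m=1$. Flux balance gives $|L\psi|^2=\sum\gamma_\nu^2|\psi_\nu|^2\le M\kappa(\kappa+\gamma_*)$. Hence column $m$ of the Lorentzian matrix $L^{-1}$ has length at least $[M\kappa(\kappa+\gamma_*)]^{-1/2}$.

A single entry exceeds $t$ in modulus with probability $O(1/t)$, as the $2\times2$ case shows. The off-diagonal part of a column is isotropic. Given its length, a fixed component exceeds $c/\sqrt n$ times that length with probability at least $1/2$. So the column is longer than $t$ with probability $O(\sqrt n/t)$. Now sum over $m$. ∎

Under a cap $\gamma_*=\kappa^{-a}$ with $0\le a<1$, a fixed chance of success thus requires at least of order $\kappa^{a-1}$ absorbers. For $a>1$, the number given by Eq. (10) plus a constant is enough.

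*Conclusions –* We found the probability that losses alone can turn a weakly coupled chaotic cavity into a CPA at the band center. Access to the self-trapping regime lowers the necessary number of absorbers from at least a power of $1/\kappa$ to a logarithm. We have not obtained a rate of convergence in Eq. (9), or a sufficient number of absorbers for bounded losses. Energies away from the band center would need an extension of Lemma 3 below.

## Supplemental Materials

We prove Theorem 1. Until the last step we assume $2\le d\le3\log_2(1/\kappa)$, so that $n^C=\kappa^{-o(1)}$. Fix $a>1$ and a small $\rho<1/10$, and put $\delta=\min(\rho,a-1)/8$. Constants may depend on fixed parameters, but not on $\kappa$ or $d$. A term $o_\rho(1)$ vanishes when first $\kappa\to0$ and then $\rho\to0$.

### S1. Inner and outer windows

A *label* $\alpha=(F,\mu)$ consists of an absorber $\mu$ and a set $F$ containing all leads except $0$. There are $d\,2^d$ labels. The *core* of $\alpha$ is the block of $X^F$ on the leads and $\mu$.

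The outer event $\mathcal B_\alpha$ is that $|u_{\rm L}|\le2/\rho$ and Eq. (7) holds with $(1+\rho)h$ in place of $h$. Write $\omega=\omega(D,(1-\rho)h)$. The inner event $\mathcal A_\alpha\subset\mathcal B_\alpha$ consists of three conditions.

- **(a)** $|u_{\rm L}|$ and the core entries of $G$ are at most $1/\rho$ in modulus, $|G_{\mu\mu}|\ge\rho$, and $\rho\kappa\le D\le\kappa^\rho$.
- **(b)** $\rho\,\omega\le y\,{\rm sgn}\,G_{\mu\mu}\le(1-\rho)\omega$.
- **(c)** All entries outside the core are at most $\kappa^{-\delta}$ in modulus, and $|u_\nu|\ge\kappa^\delta$ for absorbers $\nu\neq\mu$.

Under (a) we have $|u_\mu|^2\asymp D$ and $\omega\asymp\kappa^2/D$.

The calculation leading to Eq. (8), restricted to these regions, gives probability $(1+o_\rho(1))\theta$ both for $\mathcal B_\alpha$ and for (a), (b). For $\beta=2$, the range of $D$ in (a) multiplies the logarithm by $1-\rho$.

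Cores satisfying (a), (b) fill a Lebesgue volume $O(\theta)$, because their density is bounded below. Each inequality in (c) fails with probability $O(\kappa^\delta)$. By (B), imposing (c) costs at most $n^C\kappa^\delta\theta$. Hence

$$
\Pr(\mathcal A_\alpha),\ \Pr(\mathcal B_\alpha)=(1+o_\rho(1))\,\theta .\tag{S1}
$$

Let $\mathcal N$ be the number of events $\mathcal A_\alpha$ that occur.

### S2. An inner window produces a CPA

Assume $\mathcal A_\alpha$, and choose an absorber $\tau\ne\mu$. Give all remaining absorbers $\epsilon_\nu=\kappa^a$. Let $\bar x$ be the largest $x\le1$ with $Dx/(1+x^2)\le(1-\rho)h$. Consider the nonempty rectangle

$$
\kappa^a\le\epsilon_\mu\le\bar x/|G_{\mu\mu}|,\qquad \kappa^a\le\epsilon_\tau\le2h/|u_\tau|^2 .
$$

On it all losses are positive and at most $\kappa^{-a}$. Also $\sum|\epsilon_\nu|v_\nu^2=O(\kappa)$, with the remaining absorbers contributing at most $n\kappa^{a-2\delta}=o(\kappa)$.

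By (c), $Z_\mu\le C\kappa^{-2\delta}D^{-1/2}$. Thus $\kappa Z_\mu\to0$ and $\kappa^2Z_\mu=o(\omega)$. By Lemma 1, the last two conditions in Eq. (3) say that two continuous functions vanish:

$$
f_1=\frac{Dx^2}{1+x^2}-|y|+o(\omega),\qquad f_2=\frac{Dx}{1+x^2}+\epsilon_\tau|u_\tau|^2-h+o(\kappa).
$$

By (b), $f_1$ is negative at the lower end of the $\epsilon_\mu$ range and positive at the upper end. Likewise $f_2$ is negative at the lower end of the $\epsilon_\tau$ range and positive at the upper end. The Poincaré–Miranda theorem gives a common zero. So $\mathcal N>0$ implies a CPA with losses at most $\kappa^{-a}$.

### S3. Almost every CPA comes from an outer window

Equations (1) and (2) are invariant under rotations of the leads. A random rotation achieves $|\psi_0|\ge\rho|\psi_{\rm leads}|$ with probability at least $1-C_M\rho$. At the cost of a factor $1+o_\rho(1)$, we may therefore consider only such CPAs. With $\psi_0=1$, flux balance gives

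$$
|\tilde\eta|^2=\sum_{\nu\ne0}|\gamma_\nu||\psi_\nu|^2\le2\kappa/\rho^2.
$$

Choose $F\not\ni0$ to maximize $|\det L_{FF}|\prod_{\nu\ {\rm clamped}}|\gamma_\nu|$. This is a weighted form of the maximal-volume pivot of [10]. The maximum is positive, since all ports $\nu\ne0$ may be taken free. Replacing $F$ by $F\triangle J$ multiplies it by $|\det\tilde G_{JJ}|$. So all principal minors of $\tilde G$ have modulus at most one.

It follows that $|\tilde G_{\nu\nu}|\le1$, $|\tilde G_{\nu\nu'}|\le\sqrt2$ and $\|\tilde G\|\le2n$. Equation (3) then gives

$$
|y|\le Cn\kappa,\qquad|\tilde u|^2\le C\kappa(1+\|\tilde G\|)^2 .\tag{S2}
$$

There are $O(2^d)$ sets $F$. For each we discard three events of probability $o(d\theta)$.

*First*, a clamped lead $m$ would have $|G_{mm}|\le\kappa$ and $|u_m|\le Cn\kappa$. Together with $|y|\le Cn\kappa$, this has probability at most $n^C\kappa^3$. So we may assume that all leads $m\neq0$ are free.

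*Second*, let $\mu$ minimize $Z_\mu$ over the absorbers, and call the minimum $Z$. If $Z>z$, then some ratio $|G_{\nu\nu'}|/v_\nu v_{\nu'}$ exceeds $z$ at an off-diagonal entry, at a lead diagonal entry, or at two absorber diagonal entries.

Apply (C) to a pair of ports containing those involved. In each case $\|\hat G\|\,b_\nu b_{\nu'}>z$, where $b_\nu=(1+|u_\nu|^2)^{1/2}/v_\nu\ge1$. By Eq. (4) with $p=2$, this product has finite moments of every order below $\beta$. Therefore

$$
{\Pr}_0(Z>z)\le Cn^2z^{-3\beta/4}.\tag{S3}
$$

By (B), the event $Z>\kappa^{-5/6}$, $|y|\le Cn\kappa$ has probability at most $Cn^3\kappa^{1+5\beta/8}=o(\theta)$. We discard it.

Equations (6) and (S2) now bound the left side of (6) by $Cn^2\kappa^{1/6}$. Thus $\|\tilde G\|\le2$, and (S2) improves to $\sum|\epsilon_\nu|v_\nu^2=O(\kappa)$. Lemma 1 applies. It gives $\kappa|\psi_{\rm leads}|^2=h+o(\kappa)$, hence $|u_{\rm L}|\le2/\rho$. With flux balance it also gives $Dx/(1+x^2)\le(1+\rho)h$. So $y$ lies within $C\kappa^2Z$ of the outer window of $(F,\mu)$.

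*Third*, we discard the case that $y$ lies in this margin but outside the window. Both $\mu$ and $Z$ depend only on $(u,G)$, so the probability is at most $C\kappa^2\langle\min(Z,\kappa^{-5/6})\rangle_0$. By (S3), this is $O(n^2\kappa^{43/24})$ for $\beta=1$ and $O(n^{4/3}\kappa^2)$ for $\beta=2$. Both are $o(d\theta)$.

In all other cases some $\mathcal B_\alpha$ occurs. With Eq. (S1) and Sec. S2 we obtain, with or without the cap $\kappa^{-a}$,

$$
\Pr(\mathcal N>0)\le P\le\Pr(\mathcal N>0)+o_\rho(1)\,\lambda .\tag{S4}
$$

### S4. Pairs of configurations

Put $t=C_0\kappa^2/|u_\mu|^2$, with $C_0$ chosen so that $2\omega\le t\le C\omega$ under (a). Fix an integer $K$. For $0\le j<K$, define $\mathcal A^j_\alpha$ by replacing $y$ with $y-jt$ in (b). For a given $\alpha$ these events are disjoint, and by (B) their probabilities are asymptotically equal.

The *twin* of $(F,\mu)$ is $(F\triangle\{\mu\},\mu)$. It has the same $D$, and its detuning satisfies $|y'-y|=D$. Since (b) implies $|y|<D/2$, the untranslated events of two twins are disjoint.

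**Lemma 2.** *If $\alpha'$ is neither $\alpha$ nor its twin, then $\Pr(\mathcal A^j_\alpha\cap\mathcal A^{j'}_{\alpha'})\le\kappa^{1/2}\theta$ for small $\kappa$.*

*Proof.* Let $J=F\triangle F'$. If $J$ is empty, then $\mu'\ne\mu$, and $|u_{\mu'}|\le C\kappa^{\rho/2}$ contradicts (c). Otherwise, after exchanging the labels if necessary, $J$ contains an absorber other than $\mu$. Hence $|u_J|\ge\kappa^\delta$.

Move $X^F$ along the line $G_{JJ}\to G_{JJ}+z\hat1$, which fixes $y$ and $u$. The detuning $y'=y-u_J^\dagger G_{JJ}^{-1}u_J$ is rational in $z$, of degree at most $n$. At points satisfying (a), (c), its derivative is $|G_{JJ}^{-1}u_J|^2\ge\kappa^{4\delta}/n^2$.

Such points with $|y'|\le C\kappa$ therefore occupy a length $O(n^3\kappa^{1-4\delta})$. By (B), the conditional density on the line is at most $n^2$. Finally, the restrictions $\rho\sqrt\kappa\le|u_\mu|\le1$ and $|y|\le C\kappa^2/|u_\mu|^2$ have probability $O(\theta)$. Multiplying the three bounds proves the lemma. ∎

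Call two labels *far* if $|F\triangle F'|>\ln^{2/3}(1/\kappa)$. A given label has only $\kappa^{-o(1)}$ partners that are not far.

**Lemma 3.** *Let $I$ be a set of $p$ ports, with $p$ fixed, and let $\Pi$ be the law of two independent $p\times p$ Lorentzian matrices. Uniformly over far pairs and Borel sets $\mathcal E$,*

$$
\Pr\big[(X^F_{II},X^{F'}_{II})\in\mathcal E\big]\le(1+o(1))\,\Pi(\mathcal E)+O(\kappa^{10}).
$$

The proof uses the following facts about the COE and CUE of size $k$.

1. $\langle|{\rm tr}\,U^m|^2\rangle\le2k$ for $m\ne0$ [11]. Hence the variance of a linear statistic $\sum f$ is at most $2\langle\sum f^2\rangle$.
2. The eigenphases near $0$ and near $\pi$, on the scale $1/k$, converge to independent point processes. Indeed, in Dyson's determinant and quaternion-determinant formulas [12], the rescaled kernel between the two regions tends to zero.
3. An arc with mean count $m$ contains at most $m/2$ eigenvalues with probability at most $e^{-cm}$. For a fixed arc the bound is $O(e^{-ck^2})$. For the CUE these statements follow from the representation of the count as a sum of independent Bernoulli variables [13], and from the large deviation principle at speed $k^2$ [14]. They pass to the COE because alternate eigenvalues of two superposed independent COE spectra form a CUE spectrum [15].

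*Proof. Reduction.* Pivots inside $I$ preserve $\Pi$. Pivot on $F\setminus I$ and keep only the ports $I\cup(F\triangle F')$. It then suffices to treat $Y=\Lambda_{II}$ and $Y'=[(\Lambda^{-1})_{II}]^{-1}$, for a Lorentzian matrix $\Lambda$ of size $k>\ln^{2/3}(1/\kappa)$.

The Cayley transforms of $Y$ and $Y'$ arise from that of $\Lambda$ by closing the ports outside $I$ with reflection amplitudes $-1$ and $+1$. Multiplying the rows and columns $I$ by $e^{i\varphi}$ preserves the ensemble and $\Pi$, and multiplies both transforms by $e^{2i\varphi}$. Among $2p+1$ equally spaced values of $e^{2i\varphi}$, one makes $Y$ and $Y'^{-1}$ bounded by a constant. So we need only bounded sets of $(Y,Y'^{-1})$.

*Weak convergence.* Let $z_j$ be the eigenvalues of $\Lambda$, and let $g_j\in\mathbb F^p$ be independent standard Gaussian vectors. Put

$$
A=\frac1k\sum z_jg_jg_j^\dagger,\qquad B=\frac1k\sum z_j^{-1}g_jg_j^\dagger,\qquad W=\frac1k\sum g_jg_j^\dagger .
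$$

By polar decomposition, the pair $(W^{-1/2}AW^{-1/2},W^{-1/2}BW^{-1/2})$ is independent of $W$ and distributed as $(Y,Y'^{-1})$. This remains true under conditioning on the eigenvalues. As $W\to\hat1$, each of $A$ and $B$ tends to a Lorentzian matrix, while $\sqrt k(W-\hat1)$ tends to a Gaussian one.

These three limits are independent. The level density is $k/\pi(1+z^2)$, so by Fact 1 the terms with $|z_j|\le k/r$ contribute mean square $O(1/r)$ to $A$. The same holds for the terms with $|z_j|\ge r/k$ in $B$. The remaining terms involve two disjoint groups of $O(r)$ indices on average. They are asymptotically independent by Fact 2, and negligible in $\sqrt k(W-\hat1)$. Now let $r\to\infty$.

*Convergence of densities.* Condition on each of the intervals $(0,\frac1{12}]$, $[\frac12,2]$ and $[12,\infty)$ containing at least half its mean number of eigenvalues. By Fact 3 this discards probability $O(e^{-ck^2})=O(\kappa^{10})$.

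Let $s=6p^2+1$. Let $R$ be the least number such that $(0,R/k]$ and $[k/R,\infty)$ each contain at least $s$ eigenvalues. Then $R\le k/12$, and by Fact 3 all moments of $R$ are bounded.

The characteristic function of $(A,B,\sqrt k(W-\hat1))$ at $T=(T_1,T_2,T_3)$ has modulus at most

$$
\Big\langle\prod_j(1+\|M_j\|^2)^{-1/4}\Big\rangle,\qquad M_j=\frac{z_jT_1}k+\frac{T_2}{kz_j}+\frac{T_3}{\sqrt k},
$$

in the Hilbert–Schmidt norm. Form $s$ disjoint groups of eigenvalues. Each group contains one eigenvalue from $(0,R/k]$, one from $[k/R,\infty)$, and at least $ck$ from $[\frac12,2]$.

For one group put $\Sigma^2=\sum\|M_j\|^2$, and let $T_*=\|T_1\|+\|T_2\|$. The middle eigenvalues give $\|T_3\|\le\Sigma/\sqrt c+2T_*/\sqrt k$. The large eigenvalue then gives $\|T_1\|\le2R\Sigma+T_*/4$, and the small one gives the same bound for $\|T_2\|$. Hence $\|T\|\le C(1+R)\Sigma$.

Multiplying over the groups bounds the characteristic function by $C(1+\|T\|)^{-s/2}$, which is integrable. By Fourier inversion and dominated convergence, the joint density converges uniformly to the product of the three limiting densities. The marginal density of $\sqrt k(W-\hat1)$ converges uniformly as well.

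The density of $(Y,Y'^{-1})$ is the conditional density of $(A,B)$ at $W=\hat1$. It therefore converges uniformly to the product of two Lorentzian densities, which is bounded below on bounded sets. ∎

### S5. The Poisson law

Put $\lambda'=\langle\mathcal N\rangle=(1+o_\rho(1))\lambda$. By passing to subsequences, it is enough to treat the cases $\lambda\to0$, $\lambda\to\lambda_0\in(0,\infty)$ and $\lambda\to\infty$.

Lemmas 2 and 3 give $\langle\mathcal N(\mathcal N-1)\rangle\le(1+o(1))\lambda'^2+o(\lambda)$. If $\lambda\to0$, then $\Pr(\mathcal N>0)\sim\lambda'$, and Eq. (S4) proves the theorem.

Suppose next that $\lambda\to\lambda_0\in(0,\infty)$, so that $d\to\infty$. The situation resembles the random-energy behavior of number partitioning [16]. We avoid higher moments by moving one detuning while the others stay almost fixed. Deriving a Poisson law from a small perturbation is a known strategy; see [17].

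Cut the range of $D$ in (a) into $q$ consecutive intervals, in increasing order, that are equally probable under $\mathcal A_\alpha$. Let $\mathcal N_i$ and $\mathcal N_i^j$ count the events $\mathcal A_\alpha$ and $\mathcal A_\alpha^j$ with $D$ in interval $i$. Fix $i$, and let $V$ be the event $\mathcal N_1+\dots+\mathcal N_{i-1}>0$. We claim that

$$
\langle\mathcal N_i^j\,1_V\rangle=\langle\mathcal N_i\,1_V\rangle+o(1).\tag{S5}
$$

Below, the events labeled $\alpha$ are restricted to interval $i$, and those labeled $\alpha'$ to earlier intervals.

*The shift.* In the coordinates of $\alpha$, consider the bijection

$$
\Phi:(y,\,u,\,G^{-1})\mapsto\big(y+jt,\ u,\ G^{-1}+jt\,uu^\dagger/|u|^4\big).
$$

Since $t$ depends only on $u$, this is a volume-preserving shear in these variables. It changes $G$ by

$$
\delta G=-\frac{jt}{|u|^4}\,\frac{Guu^\dagger G}{1+jt\,u^\dagger Gu/|u|^4}.
$$

Under (a), (c), we have $\|\delta G\|\le Ctn^2\kappa^{-4\delta}$, and the last denominator is $1+O(n\kappa^{1-3\delta})$. The Jacobian in the variables $(y,u,G)$ is a power of this denominator, with exponent $O(n)$. By (B), both $\Phi$ and $\Phi^{-1}$ preserve probability on this region up to a factor $1+o(1)$.

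*Its effect on another label.* Suppose that $\mathcal A_{\alpha'}$ also holds, and let $X'$ be the pivot of $X=X^F$ on $J=F\triangle F'$. The resolvent identity gives

$$
\delta X'=\Xi^\dagger\,\delta X\,(1+X_{JJ}^{-1}\delta X)^{-1}\,\Xi .
$$

Here $X_{JJ}^{-1}$ is extended by zeros, and $\Xi$ expresses the inputs of $X$ through those of $X'$. Up to sign, the entries of both matrices are $0$, $1$ or entries of $X'$. Their norms are therefore at most $n\kappa^{-\delta}$. As $t\le C\kappa$ and $\delta<1/80$, we get $\|\delta X'\|\le\kappa^{3/4}$, and all terms beyond first order in $t$ are $o(t)$.

Let $\zeta=-G_{JJ}^{-1}u_J$, extended by zeros. To first order, $\delta y'=\delta y+\zeta^\dagger\delta G\,\zeta$. The vector $u+G\zeta$ vanishes on $J$ and equals $u'$ elsewhere. Hence, under $\Phi^{\pm1}$,

$$
\delta y'=\pm jt\,\big(1-|1-\chi|^2\big)+o(t),\qquad\chi=\frac1{|u|^2}\sum_{\nu\notin J}\bar u_\nu u'_\nu .\tag{S6}
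$$

*The overlap is small.* Let $Q$ be the set of absorbers outside $J\cup\{\mu,\mu'\}$. Consider a far pair with $|Q|\ge d/4$. We show that for each fixed $c>0$,

$$
\Pr\big(\mathcal A_\alpha^j\cap\mathcal A_{\alpha'},\ |\chi|>c\big)=o(\theta^2).\tag{S7}
$$

By (a) and (c), ports outside $Q$ contribute $O(1)$ to the sum in $\chi$. Now restrict the probability measure to conditions (a), (b) of both events, and divide it by $\theta^2$. The resulting measure has bounded mass by Lemma 3. It is invariant under simultaneous rotations of $u_Q$ and $u'_Q$.

Choose a fixed number $r$ of ports in $Q$. By rotation invariance, the Gram matrix per component of $(u_Q,u'_Q)$ is approximated by that of these $r$ components. The error of each entry has root mean square $O(r^{-1/2})$, relative to the product of the corresponding norms.

By Lemma 3, (B) and (C), the law of the two sampled vectors is bounded by a constant times the law of two independent Student vectors, up to negligible mass. By Eq. (4), each is a standard Gaussian vector times a positive random scale. The scales are tight in $(0,\infty)$, uniformly in $r$.

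Thus for any $\varepsilon>0$ and large $r$, outside a set of mass $\varepsilon$,

$$
|u_Q|^2\ge|Q|/C_\varepsilon,\qquad|u_Q^\dagger u'_Q|\le C_\varepsilon r^{-1/2}|Q|.
$$

Letting $\kappa\to0$, then $r\to\infty$, then $\varepsilon\to0$ proves (S7).

*Proof of (S5).* Fix $\sigma>0$. The *rim* of an inner event consists of its points at which a defining inequality can be violated by moving $y$ by at most $\sigma\omega$ and the other entries by at most $\kappa^{3/4}$. For $\mathcal A^j_\alpha$ we use the translate of this set.

Since $|u_\mu|\ge\rho\sqrt\kappa$, such moves change $D$ and $\omega$ by factors $1+o(1)$. The rim is thus covered by one core event and by $O(n^2)$ near-violations of (c), each involving at most two more ports. As in Sec. S1, their probabilities add up to at most $(C\sigma+o(1))\theta$.

Suppose that $\mathcal A_\alpha$ or $\mathcal A^j_\alpha$ holds, and that $V$ is caused by $\alpha'$. Then $D'<D$, so $\alpha'$ is neither $\alpha$ nor its twin, and $t\le C\omega'$. We discard the following cases, with probabilities summed over all labels:

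- Pairs that are not far cost $o(1)$, by Lemma 2.
- Far pairs with $|Q|<d/4$ form a vanishing fraction of all pairs, and cost $o(1)$ by Lemma 3.
- The rims of $\alpha$ and $\alpha'$ cost $C\sigma+o(1)$, using Lemma 3 for the latter.
- Overlaps $|\chi|>c\sigma$, with $c$ a small constant, cost $o(1)$ by (S7).

In the remaining cases, Eq. (S6) gives $|\delta y'|\le\sigma\omega'$, so $\mathcal A_{\alpha'}$ survives the shift. Outside the discarded cases, therefore, $\Phi$ maps $\mathcal A_\alpha\cap V$ into $\mathcal A^j_\alpha\cap V$, and $\Phi^{-1}$ does the reverse. Summing over $\alpha$ and letting $\sigma\to0$ proves (S5).

*End of the proof.* By Lemmas 2 and 3, the average $K^{-1}\sum_j\mathcal N_i^j$ has mean $\lambda'/q+o(1)$ and variance at most $2\lambda'/(qK)+o(1)$. The factor $2$ allows for twins. Averaging (S5) over $j$ and letting $K\to\infty$ gives

$$
\langle\mathcal N_i1_V\rangle=(\lambda'/q)\Pr(V)+o(1).
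$$

The same lemmas give $\langle\mathcal N_i(\mathcal N_i-1)\rangle\le(\lambda'/q)^2+o(1)$. Hence $p_i=\Pr(\mathcal N_1=\dots=\mathcal N_i=0)$ satisfies

$$
p_i=(1-\lambda'/q)\,p_{i-1}+O(q^{-2})+o(1).
$$

Iterating and letting $q\to\infty$ yields $\Pr(\mathcal N=0)=e^{-\lambda'}+o(1)$. Equation (S4) and $\rho\to0$ now give Eq. (9).

Finally let $\lambda\to\infty$, with no restriction on $d$. Surplus absorbers can be set to zero loss, so by (A) the probability is nondecreasing in $d$. One more absorber multiplies $\lambda$ by at most $3$. We can therefore lower $d$ until $\lambda$ lies in $[\lambda_0,3\lambda_0]$, for any fixed $\lambda_0$. This gives $\liminf P\ge1-e^{-\lambda_0}$, and so $P\to1$. ∎
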